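# Optimal finite-memory equations for the magnetizations of non-equilibrium Ising spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately any equation can predict the next magnetizations of a large, synchronously updated Sherrington–Kirkpatrick model from the last $k$ magnetizations and fields. The couplings are Gaussian, with strength $g$ and symmetry $\eta$. The error is taken in the worst case over times, factorized initial states and external fields, which may depend on the couplings and may clamp spins. For fixed $k$ and small $g$, the least root mean square error is $I_{k+1}(\eta)g^{2k+2}/(3\sqrt3)+O(g^{2k+3})$. Here $I_{k+1}$ is an explicit polynomial, equal to the $k$th Catalan number for symmetric couplings. For such couplings, to leading order in $g$, the dynamical TAP equations can be improved without adding memory by a factor $1.487\ldots$ and no more. For $\eta\ne0$, no finite memory is exact at any $g>0$. At large $g$ and for every $\eta$, including fully asymmetric couplings, the error stays bounded below for memories up to a small multiple of $\log N$, where $N$ is the number of spins.

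## 1. Introduction

The TAP equations describe a single sample of a spin glass in equilibrium through its magnetizations alone [1, 2]. Kappen and Spanjers extended them to stationary states of asymmetric networks [3]. Roudi and Hertz then obtained dynamical TAP equations, which give the magnetizations at time $t+1$ from those at time $t$ for couplings of any symmetry, and their simulations suggested exactness in large systems [4]. Mézard and Sakellariou showed that fully asymmetric couplings call for a different equation, also without memory [5]. Numerically, that equation is the better one near full asymmetry, and TAP is the better one near full symmetry [6].

Reciprocal couplings produce a retarded self-interaction [7], and later theories carry more information to account for it. Mahmoudi and Saad propagate covariances [8], Huang and Kabashima keep one further time step [9], and Bachschmid-Romano, Battistin, Opper and Roudi keep all single-site correlation and response functions [10]. Several of these schemes are unified in [11]. These works construct particular approximations and compare them by simulation. We know of no lower bound for all equations with a given memory.

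Here we prove such a bound for synchronous updating, and construct an equation that attains it to leading order at weak coupling. If $J_{ij}$ and $J_{ji}$ are correlated, each additional step of memory gains exactly two powers of the coupling strength. We also obtain two results beyond weak coupling. Over bounded times, an asymptotically exact finite-memory equation exists if and only if the couplings are fully asymmetric. Over unbounded times and at strong coupling, even this exception disappears, provided the fields may be chosen after the couplings.

The question has a practical side. Mean-field methods for network reconstruction fit relations between successive measurements, and the preparation of the system before the recording is usually unknown. The errors computed here remain even when the couplings are known and the magnetizations are measured exactly.

Section 2 defines the model and the error. Section 3 derives the optimal error from three estimates, which are proved in the Appendices. Section 4 treats stronger couplings.

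## 2. Dynamical model

There are $N$ spins $s_i=\pm1$. Given $s(t)$, the spins at time $t+1$ are independent, with

$$
\Pr[s_i(t+1)=\sigma\mid s(t)]=\frac{1+\sigma\tanh\theta_i(t)}2,\qquad \theta(t)=h(t)+Js(t). \tag{1}
$$

We set $J_{ii}=0$. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent and centred Gaussian, with

$$
\mathbb E J_{ij}^2=\mathbb E J_{ji}^2=g^2/N,\qquad \mathbb E J_{ij}J_{ji}=\eta g^2/N,\qquad -1\le\eta\le1 .
$$

Thus $\eta=1$ is the symmetric model and $\eta=0$ the fully asymmetric one. We write w.h.p. for "with probability tending to one over $J$ as $N\to\infty$". The standard norm bounds for the symmetric and antisymmetric parts give $\|J\|\le3g$ w.h.p.

An *experiment* consists of a product distribution for $s(0)$ and a sequence of fields $h(t)\in[-\infty,\infty]^N$. Both may depend on $J$, but the fields do not depend on the realized spins. An infinite field clamps a spin. Averaging over the dynamics at fixed $J$, we put

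$$
m_i(t)=Es_i(t),\qquad a_i(t)=1-m_i(t)^2,\qquad b(t)=h(t)+Jm(t).
$$

A bar denotes an average over sites, $|v|$ is the Euclidean norm, and $\|v\|_N=|v|/\sqrt N$.

With $\Delta_i(t)=\sum_jJ_{ij}^2a_j(t)$, the dynamical TAP equation [4] and the Mézard–Sakellariou (MS) equation [5] are

$$
m_i^{\rm TAP}=\tanh\big[b_i(t)-m_i^{\rm TAP}\Delta_i(t)\big],\qquad
m_i^{\rm MS}=\int Dz\,\tanh\big[b_i(t)+z\sqrt{\Delta_i(t)}\big], \tag{2}
$$

where $Dz$ is the standard Gaussian measure. Both are predictions for $m_i(t+1)$. The matrix $H_{ij}=J_{ij}^2-g^2/N$ satisfies $\mathbb E\operatorname{Tr}(HH^{\mathsf T})^2=O(1/N)$. Replacing $\Delta_i$ by $g^2\bar a$ therefore changes either prediction by $o(1)$ in $\|\cdot\|_N$, w.h.p. and uniformly over experiments and times.

A *closure of depth $k$* is any function $F$, possibly depending on $J$, of the data

$$
m(t-k+1),\dots,m(t),\qquad h(t-k+1),\dots,h(t).
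$$

We require neither continuity nor computability. The equations (2) have depth one. The error of a closure and the optimal error are

$$
\operatorname{Err}(F)=\sup_{\text{experiments}}\ \sup_{t\ge k-1}\|m(t+1)-F\|_N,\qquad \mathcal E_k=\inf_F\operatorname{Err}(F). \tag{3}
$$

This is a worst-case form of the one-step root mean square error measured in [4, 6, 9]. The supremum over time is taken at fixed $N$.

The answer involves polynomials $I_n(\eta)$, defined by

$$
M_n=\sum_{0\le j\le n/2}\left[\binom nj-\binom n{j-1}\right]^2\eta^{2j},\qquad M_n=\sum_{j=1}^nI_jM_{n-j}\quad(n\ge1). \tag{4}
$$

The first few are $I_1=1$, $I_2=\eta^2$, $I_3=2\eta^2$ and $I_4=2\eta^2+3\eta^4$. Appendix C shows that $I_{k+1}\ge\eta^2$, and that $I_{k+1}(\pm1)=\binom{2k}k/(k+1)$.

## 3. Outline of the derivation of the optimal error

The first estimate holds for every coupling matrix. At weak coupling it allows us to discard the distant past.

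**Lemma 1** (Appendix A). *Let $\|J\|\le\kappa$. There is $\gamma=\gamma(\kappa)<\infty$, with $\gamma=\kappa+O(\kappa^2)$ as $\kappa\to0$, such that in every experiment*

$$
\operatorname{Var}(v\cdot s(t))\le B_t|v|^2,\qquad B_t=\sum_{u=0}^t\gamma^{2u}. \tag{5}
$$

*Two chains driven by the same fields from time $u$ on satisfy $\|m(t)-m'(t)\|_N\le2\gamma^{t-u}$.*

Over a bounded time we use an effective process. Its data are $m(0)$ and the mean fields $b(t)$. At site $i$, the spin $\sigma_i(0)$ has mean $m_i(0)$, and $\sigma_i(t+1)$ has conditional mean $\tanh[b_i(t)+y_i(t)]$, where

$$
y_i(t)=\phi_i(t)+\eta g^2\sum_{u<t}R(t,u)x_i(u),\qquad x_i=\sigma_i-\tilde m_i,\qquad \tilde m_i=E\sigma_i. \tag{6}
$$

The noise $\phi_i$ is centred Gaussian with covariance $g^2C$ and is independent of $\sigma_i(0)$. The kernels $C,R$ are the site averages of

$$
C_i(t,u)=E[x_i(t)x_i(u)],\qquad R_i(t,u)=E\big[x_i(t)\{\sigma_i(u+1)-\tanh[b_i(u)+y_i(u)]\}\big]. \tag{7}
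$$

These equations determine the process step by step, and $|C|,|R|\le1$. This is the process of [7] with site-dependent fields, as in [10]. Rigorous limits for related dynamics go back to [12, 13]. We need a version that holds in one sample for all fields at once.

**Proposition 2** (Appendix B). *Fix $T$, $\eta$ and $g>0$. For each experiment, let $\tilde m$ be the effective solution with the same $m(0)$ and $b$. Then, in probability,*

$$
\sup_{\text{experiments}}\ \max_{t\le T}\|m(t)-\tilde m(t)\|_N\to0 .
$$

*The same holds if $g$ depends on $N$ and has a positive limit.*

The main step measures how much the unobserved past affects the prediction. Relabel time so that the observed steps are $1,\dots,k$ and the process starts at $-L\le0$.

A *history* is a sequence $m(-L),\dots,m(k)$ in $[-1,1]^N$. As in the Plefka expansion, we regard the fields as functions of the magnetizations. This is possible because $b\mapsto E\tanh(b+y)$ is an increasing bijection from $[-\infty,\infty]$ to $[-1,1]$. Each history thus determines an effective process, and we define

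$$
\Phi_i(m,b)=E\tanh[b+y_i(k)].
$$

Let $m^\circ$ agree with $m$ at times $1,\dots,k$ and equal $\mathbf 1$ at earlier times. This history has no fluctuations before time $1$, so it describes a start from independent spins at time $1$.

**Proposition 3** (Appendix C). *Fix $k\ge1$ and $L\ge0$. For $g$ small enough in terms of $k,L$, the following hold, with implied constants depending only on $k,L$.*

*(i) For every history,*

$$
\Phi_i(m,b)-\Phi_i(m^\circ,b)=\tfrac12\tanh''(b)\,g^{2k+2}V_i+O(g^{2k+3}),\qquad 0\le V_i\le I_{k+1}(\eta). \tag{8}
$$

*If $m(0)=\dots=m(k)=0$, then $V_i=I_{k+1}(\eta)$.*

*(ii) For $k=1$, $V_i=\eta^2\bar a(1)^2a_i(0)$. If $k$ is odd and $m(1)=\dots=m(k)=0$, then $V_i=p\,a_i(0)+p'\bar a(0)$, where $p\ge|\eta|^{k+1}$ and $p'\ge0$ depend only on $k,\eta$.*

*(iii) For any two histories, let $d_i=\max_u|m_i(u)-m_i'(u)|$. Then $\Phi_i(m,b)-\Phi_i(m',b)=O(d_i+\bar d+g^{2k+3})$.*

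We now derive the two bounds. Define $h_*$ by $\tanh h_*=1/\sqrt3$. At this point $|\tanh''|$ takes its largest value, $4/(3\sqrt3)$.

*Lower bound.* Start from uniformly random spins, apply zero field before time $t$, and set $h(t)=h_*\mathbf 1$. By spin-flip symmetry, all magnetizations up to time $t$ vanish exactly. The experiments with $t=k-1$ and $t=k$ therefore present identical data to a closure. By Proposition 2 and (8), their next magnetizations are at distance

$$
\frac{2I_{k+1}}{3\sqrt3}g^{2k+2}+O(g^{2k+3})+o(1).
$$

Every closure misses one of them by at least half this distance.

*Upper bound.* Replace the unknown $V_i$ by the midpoint of its range:

$$
F_i=\Phi_i\big(m^\circ,b_i(k)\big)+\tfrac14\tanh''\big(b_i(k)\big)\,I_{k+1}\,g^{2k+2}. \tag{9}
$$

This uses only the observed data. Take $L=2k+2$. If the experiment began before time $-L$, restart it there from a product distribution, keeping the fields. By Lemma 1, this changes $m(1),\dots,m(k+1)$ and the finite entries of $b(k)$ by $O(g^{2k+3})$ in $\|\cdot\|_N$. If it began later, pad its history with $\mathbf 1$.

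The experiment now has bounded length, so Proposition 2 replaces its magnetizations by effective ones, uniformly. By Proposition 3(iii) and Lipschitz continuity in $b$, the two replacements change (9) by $O(g^{2k+3})+o(1)$. Applying (8) with $|V_i-I_{k+1}/2|\le I_{k+1}/2$ gives an error that matches the lower bound. We have proved the following.

**Theorem 1.** *For each $k\ge1$ there are $g_k>0$ and $A_k<\infty$ such that, for $0<g\le g_k$ and every $\eta\in[-1,1]$, w.h.p.*

$$
\left|\mathcal E_k-\frac{I_{k+1}(\eta)}{3\sqrt3}\,g^{2k+2}\right|\le A_kg^{2k+3}. \tag{10}
$$

*The closure (9) attains this accuracy. The lower bound uses only bounded, spatially uniform fields that do not depend on $J$.*

For $k=1$ we can compare the optimum with the equations (2). Put $\mu=\tanh b$ and $\Delta=g^2\bar a(t)$. Expansion in $\Delta$ gives

$$
\begin{aligned}
m^{\rm TAP}&=\mu-\Delta\mu(1-\mu^2)+\Delta^2\mu(1-\mu^2)(1-2\mu^2)+O(g^6),\\
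m^{\rm MS}&=\mu-\Delta\mu(1-\mu^2)+\Delta^2\mu(1-\mu^2)(2-3\mu^2)+O(g^6).
\end{aligned}
$$

Here $\Phi_i(m^\circ,b)$ is the MS prediction. The argument for the upper bound and Proposition 3(ii) therefore yield

$$
\begin{aligned}
m_i(t+1)-m_i^{\rm MS}&=-\Delta^2\mu_i(1-\mu_i^2)\,\eta^2a_i(t-1)+O(g^5),\\
m_i(t+1)-m_i^{\rm TAP}&=\Delta^2\mu_i(1-\mu_i^2)\big[1-\mu_i^2-\eta^2a_i(t-1)\big]+O(g^5).
\end{aligned} \tag{11}
$$

The remainders are in $\|\cdot\|_N$, w.h.p. and uniformly, and $a_i(-1)=0$.

The leading TAP error is at most $g^4\max\{|\mu|(1-\mu^2)^2,\ |\mu|^3(1-\mu^2)\}$. This is largest at $\mu^2=1/5$, and is attained at $t=0$ from a uniform start. The largest MS error is attained at $t=1$ in the experiment used for the lower bound. Hence, for small $g$, w.h.p. and up to $O(g^5)$:

| Closure of depth one | Worst-case error |
|---|---|
| Dynamical TAP | $16g^4/(25\sqrt5)\approx0.286\,g^4$ |
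| Mézard–Sakellariou | $2\eta^2g^4/(3\sqrt3)\approx0.385\,\eta^2g^4$ |
| Best possible | $\eta^2g^4/(3\sqrt3)\approx0.192\,\eta^2g^4$ |

For symmetric couplings, the ratio of the first entry to the last is $48\sqrt3/(25\sqrt5)=1.487\ldots$

## 4. Results beyond weak coupling

Both constructions below *isolate* a set $S$ of spins. All other spins start at $+1$ and are clamped there, and their contribution is subtracted from the fields on $S$. The spins in $S$ then follow (1) exactly, with coupling matrix $J_{SS}$.

### 4.1. Bounded times

The two experiments in Section 3 could be told apart by one extra bit. The next result shows that even an extensive amount of extra information can be insufficient.

**Theorem 2.** *(a) Let $\eta\ne0$, $g>0$ and $k\ge1$. There is $c=c(\eta,g,k)>0$ such that w.h.p. every closure of depth $k$ has error at least $c$, already on times $t\le k+1$. This remains true if the closure also receives $cN$ arbitrarily chosen bits about the experiment.*

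*(b) Let $\eta=0$. The error of the MS equation tends to zero in probability on each bounded time interval, for every $g$. If $g$ is below an absolute constant, it does so uniformly over all times.*

*Proof.* (a) Replacing $k$ by $k+1$ if necessary, assume that $k$ is odd. Isolate $n=\lfloor(g'/g)^2N\rfloor$ fixed spins, where $g'<g$ is small. They form a model of the same kind, with strength tending to $g'$.

For $\alpha\in\{0,1\}^n$, start spin $i$ uniformly if $\alpha_i=1$ and at $+1$ otherwise, so that $a_i(0)=\alpha_i$. In the isolated system, apply

$$
h(0)=-J_{SS}\,m(0),\qquad h(1)=\dots=h(k-1)=0,\qquad h(k)=h_*\mathbf 1 .
$$

The law of $\theta(0)$ is symmetric, so $m(1)=\dots=m(k)=0$. The same holds in the effective process. All $2^n$ experiments thus give the same data.

With at most $n/8$ extra bits, at least $2^{7n/8}$ experiments also share the same bits. A Hamming ball of radius $n/4$ has at most $2^{0.82n}$ points, so two of them satisfy $\|\alpha-\alpha'\|_n\ge1/2$. Since $p'\ge0$, Proposition 3(ii) gives $\|V-V'\|_n\ge|\eta|^{k+1}/2$.

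For small enough $g'$, Proposition 2 and (8) now separate the next magnetizations by a positive constant. Passing to $\|\cdot\|_N$ costs the factor $\sqrt{n/N}$.

(b) At $\eta=0$, (6) gives the MS equation with $\Delta_i=g^2\bar a$. Its right side is Lipschitz in $b$ and $\bar a$, so Proposition 2 proves the first statement. If $\gamma(3g)<1$, restart $L$ steps before time $t$ as in Section 3, and let $N\to\infty$ and then $L\to\infty$. ∎

### 4.2. Long times

**Theorem 3.** *There are absolute constants $g_0,c_0>0$, and for each $\eta\in[-1,1]$ a constant $g_*(\eta)<\infty$, such that w.h.p.*

$$
\begin{aligned}
\mathcal E_k&\le2(4g)^k&&\text{for all }k,&&\text{if }g\le g_0,\\
\mathcal E_k&\ge1/(40g)&&\text{for all }k\le c_0\log N,&&\text{if }g\ge g_*(\eta).
\end{aligned}
$$

*Proof.* For the first bound, run the chain from any fixed state at time $t-k+1$ with the observed fields, and use Lemma 1.

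For the second, we find a subnetwork that orders. We select rows by their sums, as in greedy searches for submatrices of large average [14]. Put

$$
\beta=1/14,\qquad \lambda=80,\qquad n=\lfloor\beta^2N/g^2\rfloor,\qquad A=\{1,\dots,n\}.
$$

Let $\varsigma=1$ if $\eta\ge0$ and $\varsigma=-1$ otherwise. For $i\notin A$, the pairs $u_i=\sum_{j\in A}J_{ij}$, $v_i=\sum_{j\in A}J_{ji}$ are independent and Gaussian, with correlation $\eta$ and variances tending to $\beta^2$. The event

$$
|u_i-\lambda|\le\beta,\qquad|v_i-\varsigma\lambda|\le\beta
$$

has a positive limiting probability that does not depend on $g$. For large $g$ it therefore occurs w.h.p. at $n$ or more sites. Let $B$ consist of the first $n$ of them, and isolate $S=A\cup B$.

The entries $J_{ij}-u_i/n$ and $J_{ji}-v_i/n$, for $j\in A$ and $i\notin A$, are independent of the sums. So are the couplings within $A$ and within its complement. Each of the four resulting $n\times n$ blocks has norm at most $3\beta$ w.h.p. Replacing $u_i,v_i$ by $\lambda,\varsigma\lambda$ costs at most $\beta$. Hence

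$$
J_{SS}=\lambda Q+X,\qquad Q=\frac1n\begin{pmatrix}0&\varsigma\mathbf 1\mathbf 1^{\mathsf T}\\ \mathbf 1\mathbf 1^{\mathsf T}&0\end{pmatrix},\qquad\|X\|\le7\beta=\tfrac12 .
$$

Start the isolated system uniformly and run it in zero field. Its magnetizations vanish at all times, and its law converges to a stationary law $\pi$. Let $\mathcal G$ be the set of states whose average spin has modulus at least $1/2$ on both $A$ and $B$. We claim that $\pi(\mathcal G)\to1$.

Given $s$, choose a state $\xi\in\mathcal G$, constant on each block, with $\xi_i(Qs)_i\ge0$. The probability of moving to $\xi$ is at least

$$
\prod_i\tfrac12e^{-2|(Xs)_i|}\ge(2e)^{-2n}.
$$

If $s\in\mathcal G$, then $\xi_i\theta_i\ge\lambda/4$ except at the sites where $|(Xs)_i|>\lambda/4$. There are at most $8n/\lambda^2\le n/8$ of those. To leave $\mathcal G$, more than $n/4$ spins must disagree with $\xi$, and so at least $n/8$ of the remaining spins must do so. This has probability at most $4^ne^{-\lambda n/16}$. Equating the stationary flows into and out of $\mathcal G$ gives

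$$
\pi(\mathcal G^c)\le(16e^{2-\lambda/16})^n\to0 .
$$

Now apply a unit field at time $t$. By symmetry,

$$
m_i(t+1)=E\,f\big((J_{SS}s(t))_i\big),\qquad f(y)=\tfrac12[\tanh(1+y)+\tanh(1-y)].
$$

For $t$ large enough, the average over $S$ is below $0.1$. Indeed, on $\mathcal G$ at least $15/16$ of the arguments of $f$ have modulus at least $20$.

For $t=k-1$, use (5) with $\kappa=81$. It gives $E|Qs(t)|^2\le2B_t=o(n)$ if $k\le c_0\log N$ and $c_0$ is small. The mean square of the arguments is then at most $1/4+o(1)$. Since $f(y)\ge\tanh1-0.39y^2$, the average over $S$ exceeds $0.65$.

The two experiments present the same data, so $\mathcal E_k\ge0.275\sqrt{2n/N}>1/(40g)$. ∎

## 5. Discussion

The exponent in Theorem 1 has a simple meaning. A disturbance loses one factor of $g$ at each step. Once the magnetizations are prescribed, the unobserved past can act only through second and higher moments, which lose at least two. Reciprocity makes these moments visible in the local fields, and $I_{k+1}$ counts the ways in which this happens.

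Roudi and Hertz drew attention to the absence of $J_{ij}J_{ji}$ from their Onsager term [4]. Equation (11) locates the reciprocal contribution. It enters squared, at order $g^4$, multiplied by $1-m_i(t-1)^2$, which a closure of depth one cannot see. For symmetric couplings in a stationary state, it cancels the other error of the TAP equation at that order. This is consistent with the comparison in [6].

The MS equation is described in [5] as exact for arbitrary external fields. Theorem 2(b) proves this over bounded times, and over all times at weak coupling. Theorem 3 shows that some restriction is necessary. Its counterexample uses fields adapted to the sample, and says nothing about long times in independently chosen fields.

We have not treated asynchronous updating, or theories that carry full correlation matrices. The constants in (10) depend on $k$, so the exact decay rate of $\mathcal E_k$ at fixed $g$ remains open. So does the behaviour between the two regimes of Theorem 3.

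## Appendix A. Fluctuations and loss of memory

We prove a one-step gradient bound and iterate it, in the manner of Bakry and Émery [15]. Let $D_jf$ be half the difference of $f$ between $s_j=1$ and $s_j=-1$. Let $P$ be the transition operator for one step, from $s$ to $s'$. Clamped spins $s_i'$ are deterministic and are omitted from the products below.

Fix $s$. Flipping $s_j$ changes $\theta_i$ by $d_{ij}=-2J_{ij}s_j$. It multiplies the law of $s'$ by

$$
\Lambda_j=\prod_i(1+W_{ij}\zeta_i),\qquad \zeta_i=(s_i'-\tanh\theta_i)\cosh\theta_i,\qquad W_{ij}=\frac{\sinh d_{ij}}{\cosh(\theta_i+d_{ij})}.
$$

The $\zeta_i$ are independent, with mean zero and variance one. The second derivative of $\sinh d/\cosh(\theta+d)$ in $d$ has modulus at most $2e^{|d|}$, so

$$
|W_{ij}-d_{ij}\operatorname{sech}\theta_i|\le4e^{2\kappa}J_{ij}^2 .
$$

The row and column sums of $(J_{ij}^2)$ are at most $\kappa^2$. Hence $\|W\|\le\omega:=2\kappa+4\kappa^2e^{2\kappa}$. Expanding in orthonormal products of the $\zeta_i$, we get

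$$
\operatorname{Var}\Big(\sum_jv_j\Lambda_j\Big)\le\sum_{r\ge1}\frac1{r!}\Big|W^{\otimes r}\sum_jv_je_j^{\otimes r}\Big|^2\le(e^{\omega^2}-1)|v|^2 .
$$

Flipping $s_j$ changes $Pf(s)$ by $\operatorname{Cov}(f,\Lambda_j\mid s)$. Put $\gamma^2=(e^{\omega^2}-1)/4$. Cauchy–Schwarz and the Efron–Stein inequality for product measures give

$$
|DPf(s)|^2\le\gamma^2\operatorname{Var}(f\mid s)\le\gamma^2P|Df|^2(s).
$$

Thus $f_u(s)=E[v\cdot s(t)\mid s(u)=s]$ satisfies $|Df_u|\le\gamma^{t-u}|v|$. Applying Efron–Stein to each increment of the martingale $f_u(s(u))$, including the initial one, proves (5).

On $[-1,1]^N$, the gradient of the multilinear extension of $f_u$ is an average of $Df_u$. Hence $|f_u(s)-f_u(s')|\le2\sqrt N\gamma^{t-u}|v|$. This completes the proof of Lemma 1. ∎

We also need a consequence. Put $\epsilon(u)=s(u+1)-\tanh\theta(u)$, and vary the fields and couplings smoothly at fixed initial law. The derivative of the log probability of a path is $\sum_{u<t}\epsilon(u)\cdot\dot\theta(u)$. Its terms are martingale differences with conditional variances at most $|\dot\theta(u)|^2$. Cauchy–Schwarz and (5) give

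$$
|\dot m(t)|^2\le B_t\sum_{u<t}E|\dot\theta(u)|^2. \tag{A.1}
$$

## Appendix B. The effective process

### B.1. Average over the couplings

Take deterministic data $m(0),b$, with effective solution $\tilde m$. Consider the chain with

$$
\theta(t)=b(t)+Jx(t),\qquad x=s-\tilde m .
$$

Let $\mathbb P$ be the joint law of couplings and spins. We show that

$$
\max_i|\mathbb Es_i(t)-\tilde m_i(t)|\to0\quad\text{uniformly in the data.} \tag{B.1}
$$

Uniformity follows because we argue along arbitrary sequences of data and sites. The argument is a rigorous form of the cavity step in [9], using the Gaussian shift familiar from Le Cam's third lemma [16].

Assume inductively that

$$
\hat C(v,u)=N^{-1}x(v)\cdot x(u)\quad(u\le v\le t),\qquad \hat R(v,u)=N^{-1}x(v)\cdot\epsilon(u)\quad(u<v\le t)
$$

differ from $C,R$ by $o(1)$ in probability. At $t=0$ this is the law of large numbers.

Fix a set $I$ of one or two sites, and call the other sites the bath. We follow the bath up to time $t$ and $I$ up to time $t+1$. Let $\mathbb P^0$ be the law obtained by deleting the terms with $j\in I$ from every sum $\sum_jJ_{ij}x_j$. A superscript $0$ marks quantities computed from the bath alone. For $i\in I$ put

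$$
y_i(u)=\sum_{j\notin I}J_{ij}x_j(u),\qquad\psi_i(u)=\sum_{j\notin I}J_{ji}\epsilon_j^0(u).
$$

Under $\mathbb P^0$, conditionally on the bath and its internal couplings, the pairs $(y_i,\psi_i)$ are independent and centred Gaussian. Their covariances are

$$
\begin{aligned}
\operatorname{Cov}(y_i(v),y_i(u))&=g^2\hat C^0(v,u),\\
\operatorname{Cov}(y_i(v),\psi_i(u))&=\eta g^2\hat R^0(v,u),\\
\operatorname{Cov}(\psi_i(v),\psi_i(u))&=g^2N^{-1}\epsilon^0(v)\cdot\epsilon^0(u).
\end{aligned}
$$

Given the past, the $\epsilon_j^0(u)$ are bounded, independent and centred. Therefore $\hat R^0(v,u)=o(1)$ for $u\ge v$. Likewise the last covariance is $g^2\chi(u)\mathbb 1_{u=v}+o(1)$, where $\chi(u)=N^{-1}\sum_j\operatorname{sech}^2\theta_j^0(u)$.

Expand $\log\cosh$ to second order in the deleted terms. The remainder is $O(\sum_{i\in I}\sum_j|J_{ji}|^3)$, and the couplings within $I$ contribute $o(1)$. The quadratic term concentrates because the $J_{ji}$ are independent of the bath. Thus, in $\mathbb P^0$-probability,

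$$
\log\frac{d\mathbb P}{d\mathbb P^0}=\sum_{i\in I}\sum_{u<t}\Big[x_i(u)\psi_i(u)-\tfrac12g^2\chi(u)x_i(u)^2\Big]+o(1)=\log\mathcal L+o(1). \tag{B.2}
$$

Here $\mathcal L=\prod_{i\in I}\exp(\Psi_i-\frac12\operatorname{Var}\Psi_i)$ and $\Psi_i=\sum_{u<t}x_i(u)\psi_i(u)$. The variance is conditional on the bath, with the $x_i(u)$ treated as constants.

The right side of (B.2) is tight, so events of vanishing $\mathbb P$-probability have vanishing $\mathbb P^0$-probability. Deleting $I$ changes the empirical kernels by $o(1)$. The induction hypothesis therefore holds for $\hat C^0,\hat R^0$ under $\mathbb P^0$.

Now sum over the finitely many paths of the spins in $I$. For each path, multiplication by $\mathcal L$ shifts the Gaussian variable $y_i(v)$ by

$$
\eta g^2\sum_{u<t}\hat R^0(v,u)x_i(u)=\eta g^2\sum_{u<v}R(v,u)x_i(u)+o(1).
$$

This is the memory term in (6). Path probabilities are Lipschitz in $y$, uniformly in $b$. Hence, for bounded Lipschitz $G$, the quantity $\mathbb E^0[\mathcal L\,G(s_I,y_I)]$ differs by $o(1)$ from the average of $G$ over independent effective processes.

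In particular, $\mathbb E^0\mathcal L\to1$. Also $\mathcal L$ is bounded in $L^2(\mathbb P^0)$, so (B.2) implies $\mathbb E^0(\mathcal L-d\mathbb P/d\mathbb P^0)_+\to0$. These two facts give $\mathbb E^0|\mathcal L-d\mathbb P/d\mathbb P^0|\to0$.

Under $\mathbb P$, any one or two sites thus follow asymptotically independent effective processes up to time $t+1$. The one-site statement gives (B.1) and the means of $\hat C,\hat R$ at time $t+1$. The two-site statement shows that their variances vanish. This closes the induction.

### B.2. One sample and all fields

Encode the data as

$$
\xi=(m(0),\tanh b(0),\dots,\tanh b(T-1))\in[-1,1]^{N(T+1)} .
$$

Let $m^{J,\xi}$ be the magnetizations of the chain defined recursively by $\theta(t)=b(t)+J[s(t)-m^{J,\xi}(t)]$. Every experiment has this form.

Let $\mathcal K$ be the convex set of matrices with zero diagonal and norm at most $3g$. Varying $J$ in $\mathcal K$ at fixed $\xi$ gives $\dot\theta=\dot J(s-m)-J\dot m$. By (5) and (A.1),

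$$
|\dot m(t)|^2\le B_t\sum_{u<t}\big(B_u\|\dot J\|_F^2+9g^2|\dot m(u)|^2\big).
$$

So $J\mapsto m^{J,\xi}(t)$ is Lipschitz from the Frobenius norm to the Euclidean norm, with a constant independent of $N$. This is the reason for holding $b$ fixed rather than $h$. Extend the map outside $\mathcal K$ by nearest-point projection, and let $M^\xi(t)$ be its expectation.

The couplings have variance $O(1/N)$. Gaussian concentration [15] and a $1/2$-net of the unit sphere give

$$
\Pr\big[\|m^{J,\xi}(t)-M^\xi(t)\|_N>\varepsilon\big]\le2\cdot5^Ne^{-c\varepsilon^2N^2}.
$$

On $\mathcal K$, each entry $y$ of $J(s-m)$ satisfies $|y|\le6g\sqrt N$. Moreover $\tanh(b+y)$ is an $e^{2|y|}$-Lipschitz function of $\tanh b$. Coupling step by step shows that $m^{J,\xi}$ is $e^{O(\sqrt N)}$-Lipschitz in $\xi$. A net of $e^{O(N^{3/2})}$ values of $\xi$ therefore suffices, and the union bound gives

$$
\sup_\xi\|m^{J,\xi}(t)-M^\xi(t)\|_N\to0\quad\text{in probability.}
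$$

It remains to identify $M^\xi$. Suppose that Proposition 2 holds before time $t$. Then the fields $b-Jm^{J,\xi}$ and $b-J\tilde m$ differ by $o(1)$ in $\|\cdot\|_N$ at those times. By (A.1), applied along the segment between them, so do the resulting magnetizations at time $t$. Taking expectations and using (B.1) gives $\sup_\xi\|M^\xi(t)-\tilde m(t)\|_N\to0$. Proposition 2 follows by induction. ∎

## Appendix C. Influence of the unobserved past

### C.1. Polynomial representation

We work at one site $i$ and usually omit its index. A *bounded polynomial* has degree and coefficients bounded in terms of $k,L$. Put $\mu(t)=\tanh b(t)$ and $K=10(k+L)$.

In every transition probability, replace $\tanh(b+y)$ by its Taylor polynomial $p_\mu(y)$ of degree $K$. We can write

$$
p_\mu(gY)=\mu+g(1-\mu^2)Y+g^2q_\mu(Y), \tag{C.1}
$$

where $q$ is a bounded polynomial in $\mu,Y$. For each fixed spin path, all moments of $y/g$ are bounded. The replacement therefore changes polynomial averages, and their derivatives under shifts of $\phi$, by $O(g^K)$. We keep $m,\mu,C,R$ at their true values. We omit the errors $O(g^K)$, which remain smaller than all remainders below even after the indicated divisions by powers of $g$.

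Only moments of $\phi$ now matter. Let $z(t)$ be independent complex Gaussians with $Ez^2=0$ and $E|z|^2=1$, and let $w(t)$ be their conjugates. By Wick's rule we may substitute

$$
\phi(t)=g\Big[z(t)+\tfrac12C(t,t)w(t)+\sum_{u<t}C(t,u)w(u)\Big].
$$

Write $\langle\cdot\rangle$ for the resulting linear functional. Its transition weights are complex, but they sum to one and depend only on the past. We can therefore average backwards one step at a time.

The variable $w$ plays the part of the auxiliary field $\hat\theta$ of [4]. Indeed, $E[wG]=E[\partial_zG]$, and $z(u)$ occurs only in $\phi(u)$. The factor in braces in (7) is the derivative of the log transition probability with respect to $\phi(u)$. Hence

$$
\langle x(t)\rangle=0,\qquad\langle x(t)x(u)\rangle=C_i(t,u),\qquad\langle x(t)w(u)\rangle=gR_i(t,u), \tag{C.2}
$$

with $R_i(t,u)=0$ for $u\ge t$.

Let $Z_t$ be the vector with components

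$$
g^{t-u}x(u),\quad g^{t-u}w(u)\quad(-L\le u\le t),\qquad\text{and}\quad z(t).
$$

The time argument of a component is called its *date*. All components have mean zero. By (6), $y(t)=gY_t$ with $Y_t=\ell_t\cdot Z_t$. For $u<t$, the coefficients in $\ell_t$ of the $w$ and $x$ components of date $u$ are

$$
g^{u-t}C(t,u)\qquad\text{and}\qquad\eta g^{u+1-t}R(t,u).
$$

Those of $z(t),w(t),x(t)$ are $1,\frac12C(t,t),0$.

Every function of one spin is affine in that spin. Averaging a bounded polynomial $G(Z_{t+1})$ over $x(t+1),z(t+1),w(t+1)$ therefore gives

$$
G_0(gZ_t)+G_1(gZ_t)\big[p_{\mu(t)}(gY_t)-m(t+1)\big], \tag{C.3}
$$

where $G_0,G_1$ are bounded polynomials determined by $G$ and $m(t+1)$.

### C.2. Decay of correlations

We claim that $\ell_t=O(1)$, and that for bounded $G$ and any component $U$ of $Z_t$ with date $u$,

$$
\langle U\,G(Z_t)\rangle=O(g^{2(t-u)}). \tag{C.4}
$$

Suppose that $\ell_v=O(1)$ for $v<t$. By (C.3), one backward step turns a bounded polynomial into a constant plus $g$ times a bounded polynomial. Averaging back to time $u$ thus turns $G(Z_t)$ into a constant plus $g^{t-u}G'(Z_u)$, with $G'$ bounded. Since $U$ is $g^{t-u}$ times a centred component of $Z_u$, (C.4) follows.

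Taking $G=x(t)$ and using (C.2), we obtain

$$
C_i(t,u)=O(g^{t-u}),\qquad R_i(t,u)=O(g^{t-u-1}). \tag{C.5}
$$

Hence $\ell_t=O(1)$, which closes the induction.

### C.3. Two powers of the coupling per step

Let $\delta$ denote the value of a quantity for the history $m$ minus its value for $m^\circ$. We prove that, for $0\le t\le k$ and every bounded polynomial $G$,

$$
\delta\langle G(Z_t)\rangle=O(g^{2t}),\qquad\delta\langle G(Z_t,Y_t)\rangle=O(g^{2t}). \tag{C.6}
$$

The first estimate is trivial at $t=0$. Suppose that it holds at time $t$. Applying it to $G=x(t)U$ and averaging over sites shows that the entries of $\delta\ell_t$ with date $u$ are $O(g^{2u})$.

Changing $\ell_t$ inside $G(Z_t,\ell_t\cdot Z_t)$ produces a sum of terms $(\delta\ell_t)_U\,U\,G'(Z_t)$. By (C.4), each has average $O(g^{2u}g^{2(t-u)})$. Together with the first estimate at fixed $\ell_t$, this proves the second.

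Now let $t<k$. By (C.1),

$$
m(t+1)=\mu(t)+g^2\langle q_{\mu(t)}(Y_t)\rangle. \tag{C.7}
$$

The left side is the same for both histories. Hence $|\delta\mu(t)|\le O(g^2)|\delta\mu(t)|+O(g^{2t+2})$, and so $\delta\mu(t)=O(g^{2t+2})$.

Expression (C.3) is the sum of a constant, $g$ times a linear form in $(Z_t,Y_t)$, and $g^2$ times a bounded polynomial in $(Z_t,Y_t)$. Its coefficients differ between the histories only through $\mu(t)$. The linear form has mean zero in both. This proves the first estimate at time $t+1$, and (C.6) follows.

Applying (C.6) at time $k$ to the terms of degree at least three in $p_\mu$, we find

$$
\delta\Phi_i=\tfrac12\tanh''(b)\,\delta\langle y(k)^2\rangle+O(g^{2k+3}). \tag{C.8}
$$

The same representation proves Proposition 3(iii). The quantities $C_i$, $R_i$, $\Phi_i$ and $\langle q_\mu(Y_t)\rangle$ are bounded polynomials in the $m_i$, the $\mu_i$ and the kernels already constructed. For $R_i$ this uses the factor $g$ produced by $\partial_z$. For small $g$, (C.7) determines $\mu_i(t)$ as a Lipschitz function of the other parameters. By induction on time, all these quantities differ between two arbitrary histories by $O(d_i+\bar d)$, up to the omitted errors.

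### C.4. The leading coefficient

Let $0\le t<k$, and let $U$ be a component of $Z_t$. By (C.1),

$$
\langle x(t+1)U\rangle=(1-\mu(t)^2)\langle y(t)U\rangle+g^2\langle q_{\mu(t)}(Y_t)U\rangle. \tag{C.9}
$$

We have $1-\mu(t)^2=a_i(t+1)+O(g^2)$. With (C.6) and the bound on $\delta\mu$, this gives

$$
\delta\langle x(t+1)U\rangle=a_i(t+1)\,\delta\langle y(t)U\rangle+O(g^{2t+2}). \tag{C.10}
$$

From (6) and (C.2), for $u,v\le t$,

$$
\langle y(t)w(u)\rangle=g\,\mathbb 1_{u=t}+\eta g^3\sum_{u<v'<t}R(t,v')R_i(v',u), \tag{C.11}
$$

$$
\langle y(t)x(v)\rangle=g^2\sum_{u'<v}C(t,u')R_i(v,u')+\eta g^2\sum_{u'<t}R(t,u')C_i(u',v). \tag{C.12}
$$

First take $U=g^{t-u}w(u)$ with $u\ge0$. Write $R_i(t,u)=g^{t-u-1}r_i(t,u)$. Equations (C.4), (C.9) and (C.11) show that $r_i=\rho_i+O(g)$, where

$$
\rho_i(t+1,u)=a_i(t+1)\Big[\mathbb 1_{u=t}+\eta\sum_{u<v<t}\bar\rho(t,v)\rho_i(v,u)\Big]. \tag{C.13}
$$

Equation (C.10) becomes

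$$
\delta r_i(t+1,u)=\eta\,a_i(t+1)\sum_{u<v<t}\delta[\bar r(t,v)r_i(v,u)]+O(g^{2u+1}).
$$

By induction $\delta r_i(t,u)=O(g^{2u+1})$, that is, $\delta R_i(t,u)=O(g^{t+u})$.

Next take $U=g^{t-v}x(v)$ with $v\ge0$, and apply $\delta$ to (C.12). By (C.5), the terms with $u'<0$ are $O(g^{t+v+3})$, and those containing $\delta R$ or $\delta R_i$ are $O(g^{t+v+2})$. Induction in (C.10) then gives

$$
\delta C_i(t,u)=g^{t+u}[S_i(t,u)+O(g)],\qquad0\le t,u\le k.
$$

Here $S_i$ is symmetric, $S_i(0,0)=a_i(0)$, and $S_i(t,t)=0$ for $t\ge1$ because the magnetizations agree at those times. For $0\le v\le t$,

$$
S_i(t+1,v)=a_i(t+1)\Big[\sum_{0\le u<v}\bar S(t,u)\rho_i(v,u)+\eta\sum_{0\le u<t}\bar\rho(t,u)S_i(u,v)\Big]. \tag{C.14}
$$

Finally,

$$
\langle y(k)^2\rangle=g^2\bar a(k)+2\eta g^4\!\!\sum_{u<v<k}\!\!C(k,u)R_i(v,u)R(k,v)+\eta^2g^4\!\sum_{u,v<k}\!R(k,u)R(k,v)C_i(u,v).
$$

Under $\delta$, the first term cancels. Terms with a negative time are $O(g^{2k+4})$, and those containing a difference of responses are $O(g^{2k+3})$. So $\delta\langle y(k)^2\rangle=g^{2k+2}[V_i+O(g)]$, with

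$$
V_i=2\eta\!\!\sum_{0\le u<v<k}\!\!\bar S(k,u)\rho_i(v,u)\bar\rho(k,v)+\eta^2\!\!\sum_{0\le u,v<k}\!\!\bar\rho(k,u)\bar\rho(k,v)S_i(u,v). \tag{C.15}
$$

With (C.8), this proves the expansion in (8).

The recursions show that $\rho_i(t,u)$ vanishes unless $t-u$ is odd, and $S_i(t,u)$ unless $t-u$ is even. Reversing the sign of $\eta$ multiplies them by $(-1)^{(t-u-1)/2}$ and $(-1)^{(t-u)/2}$, and leaves $V_i$ unchanged. We may therefore assume $\eta\ge0$.

Then $V_i$ is a polynomial in the $a_j(u)$ with non-negative coefficients, linear in $a(0)$. It lies between zero and its value at $a\equiv1$.

Proposition 3(ii) also follows. For $k=1$ it is (C.15). If $a(1)=\dots=a(k)=\mathbf 1$, then $\rho$ does not depend on the site, and each $S_i(t,u)$ is a non-negative combination of $a_i(0)$ and $\bar a(0)$. For odd $k$, (C.13) gives $\rho(k,0)\ge\eta^{(k-1)/2}$. The term $u=v=0$ in (C.15) then gives $p\ge\eta^{k+1}$.

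### C.5. Evaluation at zero magnetization

Set $a\equiv1$. We use the shift-operator model of free probability [17]. On a Hilbert space with orthonormal basis $e_0,e_1,\dots$, let $\mathsf Te_n=e_{n+1}$ and

$$
f_n=(\mathsf T+\eta\mathsf T^*)^ne_0 .
$$

The coefficients of $f_n$ count non-negative walks from zero, with weight $\eta$ for each downward step. The ballot formula gives $|f_n|^2=M_n$.

Decomposing closed walks at their first return to zero shows that $\rho(t,u)=e_0\cdot f_{t-u-1}$ solves (C.13). Decomposing general walks at their first return, or at their last visit to zero, gives

$$
f_{t+1}=\mathsf Tf_t+\eta\sum_{0\le u<t}\rho(t,u)f_u,\qquad f_v=(e_0\cdot f_v)e_0+\sum_{0\le u<v}\rho(v,u)\mathsf Tf_u .
$$

The shift $\mathsf T$ is an isometry whose range is orthogonal to $e_0$. Taking inner products, we see that the kernel $M(t,u)=f_t\cdot f_u$ satisfies (C.14). Squaring the first identity at $t=k$ shows that (C.15), evaluated on this kernel, equals $M_{k+1}-M_k$.

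For $1\le j\le k$, the translate $M(t-j,u-j)$, set to zero for negative arguments, also satisfies (C.14). On it, (C.15) equals $M_{k+1-j}-M_{k-j}$. By (4), the combination

$$
S(t,u)=M(t,u)-\sum_{j=1}^kI_jM(t-j,u-j)
$$

has $S(0,0)=1$ and $S(t,t)=0$ for $1\le t\le k$. It is therefore the required solution, and

$$
V_i=\Big(M_{k+1}-\sum_{j=1}^kI_jM_{k+1-j}\Big)-\Big(M_k-\sum_{j=1}^kI_jM_{k-j}\Big)=I_{k+1}.
$$

This completes the proof of Proposition 3. ∎

At $\eta^2=1$, $M_n$ counts Dyck paths of length $2n$, so (4) is the Catalan recursion and $I_{k+1}=M_k$. For $\eta\ge0$, (C.14) gives $S(2,0)=\eta$ and $S(t+1,t-1)\ge S(t,t-2)$. Hence (C.15) yields $I_{k+1}\ge2\eta^2$ for $k\ge2$, while $I_2=\eta^2$.
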